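# Target Extrapolation Changes the Training-Time Exponent of Diffusion Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** SWIFT trains a diffusion model on targets pushed away from a frozen weak denoiser. Its existing analysis concerns denoising error at one noise level and leaves the generated distribution open. We analyze training and sampling together, for a noise predictor trained by population kernel gradient flow on any smooth positive density on a compact manifold. With the probability-flow sampler, ordinary training for time $T$ has Wasserstein error of order exactly $T^{-1/2}$. We prove that SWIFT with strength $\alpha$ and a guide frozen at time $T_g$ replaces $T$ by $T(1+T/T_g)^\alpha$, over a range that includes guides polynomially weaker than the main model. Every fixed $\alpha>0$ therefore allows a better convergence exponent, with guide preparation charged. The speedup approaches quadratic for smooth kernels and large $\alpha$. On hypersurfaces the law is exact, including its leading constant. The gain occurs while the denoiser becomes polynomially worse, and it disappears under the reverse SDE.

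## 1 Introduction

SWIFT (He et al., 2026) replaces the clean regression target by

$$y_\alpha=x_0+\alpha\big(x_0-\mathcal D_{\rm weak}(x_\sigma)\big),\tag{1}$$

where $\mathcal D_{\rm weak}$ is a frozen weak denoiser. In its ImageNet experiments, the method reaches the baseline's best FID at about half the training cost. The accompanying theorem shows that small positive $\alpha$ lowers denoising error under kernel gradient flow. That theorem gives no rate, excludes the cost of the guide, and does not cover sampling. This leaves a basic question:

> *Does a frozen weak guide save only a constant factor of training, or can it change the rate at which the generated distribution converges?*

We show that it can change the rate. Near a data manifold, a noise predictor trained for time $T$ has learned the restoring force only at noise levels $\sigma\gtrsim T^{-1/2}$. Its samples stop approaching the manifold at distance about $T^{-1/2}$. In the window $T^{-1/2}\ll\sigma\ll T_g^{-1/2}$, the main model can learn this force and the guide has not learned it. There SWIFT multiplies the force by $1+\alpha$. This is a large denoising error, but a deterministic sampler compounds it across the window into an additional contraction of about $(T_g/T)^{\alpha/2}$.

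The main difficulty is to show that the error does little damage *along* the manifold. Its size is $T_g^{-1/2}$, which exceeds the entire sampling error of the baseline. We prove that its effect on the distribution along the manifold is polynomially smaller.

Our **contributions** are:

- **A better exponent.** We prove matching upper and lower Wasserstein bounds for ordinary training and SWIFT, on curved manifolds with non-Gaussian data (Theorem 1, Corollary 3).
- **An exact effective training time.** The normal volume of the sample cloud equals, asymptotically, that of ordinary training for time $T(1+T/T_g)^\alpha$. This conversion does not depend on the manifold, the density, or the kernel order (Theorem 2).
- **Two separations.** Better denoising does not explain the gain, and stochastic sampling removes it (Propositions 4 and 5).

## 2 SWIFT Across Noise Levels

### 2.1 Preliminaries

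Let $x_\sigma=x_0+\sigma\xi$, with $x_0\sim\mu$ and independent $\xi\sim\mathcal N(0,I_d)$. Write $p=p_\sigma$ for its density. The optimal denoiser is $x+F(x)$, where $F=\sigma^2\nabla\log p$. We usually suppress $\sigma$.

**Training.** We parameterize the denoiser as $x+f(x)$, so $-f/\sigma$ predicts the noise. At each noise level, $f$ starts from zero and follows gradient flow for $\frac12\mathbb E|x_\sigma+f(x_\sigma)-x_0|^2$ in a vector-valued RKHS $\mathcal H$. Define a positive operator $\mathcal L$ and an element $b\in\mathcal H$ by

$$\langle\mathcal Lf,\psi\rangle=\int f\cdot\psi\,p,\qquad \langle b,\psi\rangle=\int F\cdot\psi\,p=-\sigma^2\int(\operatorname{div}\psi)\,p.\tag{2}$$

The flow is $\partial_Sf_S=b-\mathcal Lf_S$, so the checkpoint at time $S$ is $f_S=\int_0^Se^{-s\mathcal L}b\,ds$.

**Inference.** Given a trained field $\hat F$, we draw $x\sim p_{\sigma_{\max}}$ and integrate

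$$dx/d\sigma=-\hat F(x)/\sigma\tag{3}$$

down to $\sigma=0$. The output is $\hat x$ and its law is $q$.

### 2.2 SWIFT as a Combination of Three Checkpoints

Freeze the guide at time $T_g$ and train a new model from zero on (1). This replaces $b$ by $(1+\alpha)b-\alpha\mathcal Lf_{T_g}=b+\alpha e^{-T_g\mathcal L}b$. At time $T$ the trained field is therefore

$$\hat F=f_T+\alpha\,(f_{T'}-f_{T_g}),\qquad T'=T+T_g.\tag{4}$$

Autoguidance (Karras et al., 2024) with the same guide is (4) with $T'=T$. Our results cover both choices. Define

$$T_{\rm eff}=T\,(T'/T_g)^\alpha .$$

For the baseline we take $\alpha=0$ and $T_g=T$.

## 3 From Denoising Error to Sample Error

**Extrapolated targets.** Target (1) is self-distillation with a negative weight on the teacher. Dang et al. (2026) characterize the optimal weight in ridge regression, including negative weights, and Lecoiu et al. (2026) study optimality among spectral estimators. Like He et al. (2026), these works compare regression risks. Backour et al. (2026) find empirically that inference-time guidance improves samples while increasing denoising error, and propose variance matching as an explanation. We prove a polynomial separation of this kind through a different mechanism.

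**Solvable samplers.** Two calculations are the closest precedents. Wang and Pehlevan (2025) solve gradient flow and the probability-flow ODE for linear denoisers trained separately at each noise level. We adopt their decoupling of noise levels. Bradley and Nakkiran (2025) show on Gaussian examples that classifier-free guidance shrinks variance much more under the ODE than under the SDE. Both calculations use linear sampling dynamics. Our trained field is a nonlinear kernel score estimator, of the type studied by Zhou et al. (2020), and its sampler has no closed form.

**Manifold data.** Li et al. (2025) and Alieva et al. (2026) prove support recovery under assumed bounds on the score error. Cao et al. (2026) study support under guidance, and Elbrächter et al. (2025) modify the score at inference to attract samples to a manifold. We derive the score error from training and control the full sample law. To our knowledge, no earlier work proves that weak-to-strong extrapolation improves the training-time exponent of that law.

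## 4 Why SWIFT Changes the Exponent

**Assumption 1 (Manifold data and kernel training).** The law $\mu$ has a positive $C^\infty$ density on a compact $C^\infty$ submanifold $M\subset\mathbb R^d$ without boundary, of dimension $k\ge1$ and codimension $n\ge1$. The kernel is the Matérn kernel with

$$\mathcal H=H^m(\mathbb R^d;\mathbb R^d),\qquad\langle f,g\rangle=\int f\cdot Ag,\qquad A=(1-\Delta)^m,$$

for an integer $m>d/2+3$. The numbers $\alpha\ge0$, $\sigma_{\max}>0$ and $\varepsilon\in(0,1)$ are fixed, and $T\to\infty$ with $T^\varepsilon\le T_g\le T$.

Constants $c,C>0$ may depend on the fixed quantities, but not on $T$, $T_g$ or $\sigma$. Put

$$\gamma=1-\frac{d+4}{4m}\in(\tfrac12,1).$$

**Theorem 1 (Wasserstein error).** *Under Assumption 1:*

1. *$W_1(q,\mu)\le C\,T_{\rm eff}^{-1/2}+T_g^{-\gamma+o(1)}$.*
2. *If $T_{\rm eff}\le T^{2-\varepsilon}$, then $W_1(q,\mu)\ge c\,T_{\rm eff}^{-1/2}$.*
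3. *If $n=1$ and $T_{\rm eff}\le T_g^{2\gamma-\varepsilon}$, then $W_1(q,\mu)=(c_\star+o(1))\,T_{\rm eff}^{-1/2}$, where $c_\star>0$ depends only on $\mu$ and $m$.*

The first term in part 1 is the distance of the samples from $M$. The second bounds the distortion along $M$. The next theorem describes the first term in every codimension. Let $\pi$ be the nearest-point projection onto $M$, and let $N_y$ be the orthogonal projection onto the normal space at $y$.

**Theorem 2 (Thickness of the sample cloud).** *Under Assumption 1, suppose $T_{\rm eff}\le T^{2-\varepsilon}$. There are deterministic linear maps $Q_T(y)$ of the normal spaces, with $\|Q_T(y)^{\pm1}\|\le C$, and a coupling of $\hat x$ with independent $Y\sim\mu$ and $\xi\sim\mathcal N(0,I_d)$, such that in probability*

$$\pi(\hat x)-Y\to0,\qquad \sqrt{T_{\rm eff}}\,\big(\hat x-\pi(\hat x)\big)-Q_T(Y)N_Y\xi\to0 .$$

*Moreover, $\det Q_T(y)\to\kappa(y)>0$ for every $y\in M$. The function $\kappa$ depends only on $\mu$ and $m$, and not on $\alpha$ or the guide.*

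Thus the sampler turns the affine combination of checkpoints in (4) into the geometric combination $T\,T'^{\alpha}T_g^{-\alpha}$ of their training times. Appendices A.5 and A.6 prove the two theorems.

## 5 Consequences

### 5.1 Training Cost and the Choice of Guide

**Corollary 3 (Improved exponent).** *Ordinary training has $W_1(q,\mu)\asymp T^{-1/2}$. For $\alpha>0$, let $\theta_\star=(1+\alpha)/(2\gamma+\alpha)<1$. SWIFT with $T_g=T^\theta$ and $\theta_\star<\theta<1$ has*

$$W_1(q,\mu)\asymp T^{-\frac12-\frac{\alpha(1-\theta)}2}.$$

*At $\theta=\theta_\star$, its error is $T^{-\gamma(1+\alpha)/(2\gamma+\alpha)+o(1)}$.*

*Proof.* The baseline claim follows from Theorem 1 because $\gamma>1/2$. For SWIFT, $T_{\rm eff}\asymp T^{1+\alpha(1-\theta)}$. The inequality $1+\alpha(1-\theta)\le2\gamma\theta$ holds for $\theta\ge\theta_\star$, strictly unless $\theta=\theta_\star$. Since $2\gamma\theta<2$, parts 1 and 2 of Theorem 1 apply. ∎

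Guide training takes less time than the main run, and guide evaluation costs a constant factor per update. These exponents therefore also hold in total training cost. Accuracy $\delta$ requires time of order $\delta^{-2}$ for the baseline. For SWIFT, the exponent $2$ becomes $(2\gamma+\alpha)/(\gamma+\gamma\alpha)$, which tends to $1$ as $m,\alpha\to\infty$.

A guide trained for a fixed fraction of $T$ gives only a constant factor. With the default values $\alpha=0.4$ and $T_g=T/2$ of He et al., and a guide using the same kernel, $T_{\rm eff}=3^{0.4}T\approx1.55\,T$. To change the exponent, the guide's share of the budget must shrink as the budget grows.

### 5.2 Better Samples from a Worse Denoiser

Let $R=\sup_{0<\sigma\le\sigma_{\max}}\int|\hat F-F|^2p_\sigma$ be the largest posterior-mean risk over noise levels.

**Proposition 4.** *Under Assumption 1, ordinary training has $R\le T^{-1+o(1)}$. If $\alpha>0$ and $T_g=o(T)$, then SWIFT has $R\ge c/T_g$.*

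In Corollary 3, the samples are polynomially better while this risk is at least $T^{1-\theta-o(1)}$ times larger.

### 5.3 Stochastic Sampling

Fix $h>0$ and put $t=\sigma_{\max}^2-\sigma^2$. The sampler

$$dx=\tfrac{1+h}{2}\,\sigma^{-2}\hat F(x)\,dt+\sqrt h\,dB_t\tag{5}$$

is exact when $\hat F=F$. The usual reverse SDE is $h=1$.

**Proposition 5.** *Under Assumption 1, the output law of (5) is at $W_1$ distance at least $c\,T^{-1/2}$ from $\mu$, for every choice of $T_g$.*

## 6 Conclusion

In kernel training on manifold data, a frozen weak guide can improve the convergence exponent of the generated distribution. It does so by making the denoiser overcorrect at the noise levels that the main model has learned and the guide has not. The analysis gives two predictions for neural models, which we have not tested. Relatively earlier guides should become preferable as training grows, and SWIFT's advantage should be larger under deterministic sampling.

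## Appendix A Proofs

**Overview.** Appendices A.1–A.3 describe the trained field. Appendix A.4 handles sampling at high noise. Appendices A.5 and A.6 handle the normal and tangential motion at low noise. Appendix A.7 proves the two propositions.

Throughout, $T$ is large and $0<S\le2T$. We write $\|\cdot\|$ for the norm of $\mathcal H$, $\|\cdot\|_p$ for that of $L^2(p_\sigma)$, and $\rho$ for the distance to $M$. Let $j\ge3$ be the largest integer strictly below $m-d/2$. Then $\mathcal H$ embeds in $C_b^j$. Set

$$\Lambda=\log T,\qquad\sigma_0=e^{-\sqrt\Lambda},\qquad\sigma_1=1/T .$$

We use the following conventions.

- Noise is *high* on $[\sigma_0,\sigma_{\max}]$ and *low* on $[\sigma_1,\sigma_0]$.
- A quantity is *negligible* if it is $O(T^{-N})$ for every $N$.
- At low noise, $U\prec V$ means $|U|\le C_\delta\sigma^{-\delta}V$ for every $\delta>0$. Thus $\Lambda\prec1$, and $U\prec V$ implies $|U|\le T^{o(1)}V$.
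- A dot denotes differentiation in $\ell=\log(1/\sigma)$. The sampler is $\dot x=\hat F(x)$, and the low range has $\ell$-length at most $\Lambda$.
- Constants may also depend on the number of derivatives taken.

### A.1 Kernel training response

By (2), $\|b\|\le C\sigma^2$. Since $\mathcal Lf_S=(I-e^{-S\mathcal L})b$, at every noise level

$$\|f_S\|\le CS\sigma^2,\qquad\|\mathcal Lf_S\|\le C\sigma^2.\tag{A.1}$$

In particular, (3) is well posed down to zero, and it moves points by at most $C/T$ below $\sigma_1$.

**Lemma A.1 (Truncated target).** *For $\sigma\in[\sigma_1,\sigma_{\max}]$, there is $\tilde F\in C_c^\infty$ such that $\|F-\tilde F\|_p$ and $\|\operatorname{div}(p(F-\tilde F))\|_{L^1}$ are negligible. Each Sobolev norm of $\tilde F$ is at most $T^{o(1)}$ at high noise and at most $C$ at low noise. At low noise, $\tilde F(x)=\pi(x)-x+O(\sigma^2)$ in $C^1$ on a fixed tube around $M$.*

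*Proof.* At high noise, cut $F$ off smoothly at $|x|\asymp\Lambda$. The $i$th derivative of the posterior mean is $\sigma^{-2i}$ times a posterior cumulant. These cumulants are bounded because $M$ is compact, which gives the Sobolev bounds.

At low noise, take $x$ in a thin fixed tube. The function $y\mapsto|x-y|^2-\rho(x)^2$ on $M$ has a unique nondegenerate minimum at $\pi(x)$. The Morse lemma with parameters writes it locally as $|w|^2$. Rescaling $w$ by $\sigma$ gives

$$p(x)=\sigma^{-n}e^{-\rho(x)^2/2\sigma^2}a_\sigma(x),$$

where $a_\sigma$ is bounded below and has bounded derivatives, uniformly in $\sigma$. The rest of $M$ contributes $O(e^{-c/\sigma^2})$ to each derivative of $a_\sigma$. Hence $F=\pi(x)-x+\sigma^2\nabla\log a_\sigma$ on the tube. Multiply by a fixed cutoff equal to one near $M$.

In both cases the discarded part is negligible, since $|F(x)|\le|x|+C$, $pF=\sigma^2\nabla p$, and $|\nabla^ip|\le C\sigma^{-d-i}e^{-\rho^2/4\sigma^2}$. ∎

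Define the residual $r_S=e^{-S\mathcal L}\tilde F$. We have $\|b-\mathcal L\tilde F\|\le C\|F-\tilde F\|_p$. Together with the spectral theorem, this gives

$$\|f_S-(\tilde F-r_S)\|\ \text{is negligible},\qquad\|r_S\|\le\|\tilde F\|,\qquad\|r_S\|_p\le S^{-1/2}\|\tilde F\|.\tag{A.2}$$

### A.2 Smoothness along the manifold

Fix any finite family of $C_c^\infty$ vector fields tangent to $M$, and add the fields $\sigma\partial_1,\dots,\sigma\partial_d$. Write $X^I$ for a product of $|I|$ such fields, acting componentwise. Measuring regularity by tangent fields is the standard idea of conormal regularity (Hörmander, 1985, §18.2).

**Lemma A.2 (Regularity of the residual).** *For $\sigma\in[\sigma_1,\sigma_{\max}]$ and every $I$,*

$$\|X^Ir_S\|+\sqrt S\,\|X^I(pr_S)\|_{L^1}+S\,\|X^I(pr_S)\|_{H^{-m}}\le C\Lambda^{C}\|\tilde F\|_{H^{m+|I|}}.$$

*On $\{\rho>\sigma\Lambda\}$, the function $X^I(pr_S)$ is negligible in $L^1\cap L^\infty$.*

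*Proof. Step 1: the density.* Let $g_\sigma$ be the Gaussian density and $w=(x-y)/\sigma$. We claim that

$$X^Ip(x)=\int P(x,y,w)\,g_\sigma(x-y)\,d\mu(y),$$

where $P$ is a polynomial in $w$ of degree at most $2|I|$. Its coefficients and all their derivatives are bounded uniformly in $\sigma$.

Applying $\sigma\partial_i$ preserves this form. For a tangent field, write $X_x=(X_x+X_y)-X_y$ and integrate the last term by parts on $M$. Then use

$$(X_x+X_y)w=\Big(\int_0^1\nabla X\big(y+t(x-y)\big)\,dt\Big)w .$$

The degree rises by at most two, which proves the claim. Splitting the integral at $|w|=\Lambda$ gives

$$|X^Ip|\le C\Lambda^{2|I|}\,p\,\mathbf 1_{\{\rho\le\sigma\Lambda\}}+\big(\text{negligible in }L^1\cap L^\infty\big).\tag{A.3}$$

*Step 2: the resolvent.* Let $\Gamma$ consist of the arc $\{|\lambda|=1,\ |\arg\lambda|\le3\pi/4\}$ and the two radial rays from its endpoints to infinity. Then

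$$r_S=\frac1{2\pi i}\int_\Gamma e^\lambda v_\lambda\,\frac{d\lambda}\lambda,\qquad v_\lambda=\lambda(\lambda+S\mathcal L)^{-1}\tilde F .$$

Put $v=v_\lambda$ and $\tau=S/\lambda$, so $|\tau|\le2T$. Since $\mathcal Lf=A^{-1}(pf)$,

$$Av+\tau pv=A\tilde F.\tag{A.4}$$

Iterating $v=\tilde F-\tau A^{-1}(pv)$ shows that $v$ lies in every Sobolev space. Applying $X^I$ gives

$$(A+\tau p)X^Iv=X^IA\tilde F-\sum_{I'\subsetneq I}\big(A_{I,I'}+\tau X^{I\setminus I'}p\big)X^{I'}v,$$

where the sum is over proper subwords. Each $A_{I,I'}$ is an iterated commutator of $A$ with the fields. It has order at most $2m$ and is uniformly bounded from $H^m$ to $H^{-m}$.

Let $\mathcal E(f)^2=\|f\|^2+|\tau|\|f\|_p^2$, and pair the equation with $\overline{X^Iv}$. Because $|\arg\tau|\le3\pi/4$, the left side has modulus at least $c\,\mathcal E(X^Iv)^2$. By (A.3) and Cauchy–Schwarz,

$$\mathcal E(X^Iv)\le C\|\tilde F\|_{H^{m+|I|}}+C\Lambda^{2|I|}\sum_{I'\subsetneq I}\mathcal E(X^{I'}v).$$

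Induction gives $\mathcal E(X^Iv)\le K:=C\Lambda^C\|\tilde F\|_{H^{m+|I|}}$.

After enlarging $C$, the Leibniz rule and (A.3) give $\|X^I(pv)\|_{L^1}\le K|\tau|^{-1/2}$. Writing (A.4) as $pv=\tau^{-1}A(\tilde F-v)$ gives $\|X^I(pv)\|_{H^{-m}}\le K|\tau|^{-1}$. Integrating these bounds over $\Gamma$ proves the inequality. The last assertion follows from (A.3) and the bounds on $\|X^Ir_S\|$. ∎

### A.3 The trained field on the manifold

**Lemma A.3 (Values and slopes).** *At low noise, put $u=S\sigma^2$ and $a=1/(k+2)$. Uniformly in $y\in M$:*

- *(a) $\|f_S\|\le C$ and $f_S(y)\prec\sigma^2$.*
- *(b) $|\nabla f_S(y)+\mathbf 1_{u>1}N_y|\le C\big(\min(u,1/u)^a+\sigma^a\big)$.*
- *(c) $\|f_S-f_u^\circ\|\le C(1+u)\sigma$, where $f^\circ_u\in\mathcal H$ depends only on $u$, $\mu$ and $m$.*

*Proof.* (a) The norm bound follows from (A.2). For $\|\psi\|\le1$, Taylor's formula and (A.1) give

$$\int f_S\cdot\psi\,d\mu=\langle\mathcal Lf_S,\psi\rangle+O(\sigma^2)=O(\sigma^2).$$

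Composing with $\pi$ and multiplying by a cutoff defines a bounded extension from $H^m(M)$ to $\mathcal H$. Hence the trace of $\tilde F-r_S$ on $M$ is $O(\sigma^2)$ in $H^{-m}(M)$.

Apply Lemma A.2 with fields spanning the tangent spaces. It bounds the same trace by a power of $\Lambda$ in every $H^N(M)$. By interpolation, the trace is $\prec\sigma^2$ in every $H^N(M)$. Let $\Pi$ be the orthogonal projection onto $\mathcal H_0=\{f\in\mathcal H:f|_M=0\}$. Subtracting the extension of the trace shows that

$$\|f_S-\Pi f_S\|\prec\sigma^2,\tag{A.5}$$

which implies (a).

(b) For $u\le1$, use (A.1). For $u>1$, take independent $Y\sim\mu$ and $\xi\sim\mathcal N(0,I_d)$. Orthogonality and Taylor's formula give

$$\sigma\|\nabla r_S\|_{L^2(\mu)}\le\|r_S(Y)+\sigma\nabla r_S(Y)\xi\|_{L^2}\le\|r_S\|_p+C\sigma^2 .$$

Thus $\|\nabla r_S\|_{L^2(\mu)}\le C(u^{-1/2}+\sigma)$. The function $\nabla r_S$ is uniformly bounded and Lipschitz, so $\sup_M|\nabla r_S|^{k+2}\le C\|\nabla r_S\|_{L^2(\mu)}^2$. Finally, $\nabla\tilde F(y)=-N_y+O(\sigma^2)$.

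(c) On $\mathcal H_0$, define $\mathcal G\succeq0$ and $b_0$ by

$$\langle\mathcal Gf,\psi\rangle=\int\nabla f:\nabla\psi\,d\mu,\qquad\langle b_0,\psi\rangle=-\int\operatorname{div}\psi\,d\mu .$$

For a unit vector $\psi\in\mathcal H_0$, Taylor's formula in $C^3$ and part (a) give

$$\sigma^{-2}\langle\mathcal Lf_S,\psi\rangle=\tfrac12\int\Delta(f_S\cdot\psi)\,d\mu+O(\sigma)=\int\nabla f_S:\nabla\psi\,d\mu+O(\sigma).$$

Also $\sigma^{-2}\langle b,\psi\rangle=\langle b_0,\psi\rangle+O(\sigma)$. At fixed $\sigma$, (A.5) therefore gives

$$\partial_u\Pi f_S=b_0-\mathcal G\Pi f_S+O(\sigma)\quad\text{in }\mathcal H_0.$$

Set $f_u^\circ=\int_0^ue^{-s\mathcal G}b_0\,ds$. The claim follows from $\|e^{-s\mathcal G}\|\le1$ and (A.5). ∎

### A.4 Sampling at high noise

Let $\psi_\sigma$ be a fixed $C_b^1$ function composed with the sampler's flow from level $\sigma$ to a fixed lower level. Then $\dot\psi_\sigma=-\hat F\cdot\nabla\psi_\sigma$. The heat equation gives $\dot p=-\operatorname{div}(pF)$. Hence

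$$\frac d{d\ell}\int\psi_\sigma\,p=\int\nabla\psi_\sigma\cdot(F-\hat F)\,p.\tag{A.6}$$

By (4), $F-\hat F$ is a fixed linear combination of the fields $F-f_S$ with $S\in\{T_g,T,T'\}$.

Let $\Phi_\sigma$ be the flow from $\sigma$ to $\sigma_1$. For independent $Y\sim\mu$ and $\xi\sim\mathcal N(0,I_d)$, put $\bar x=\Phi_{\sigma_0}(Y+\sigma_0\xi)$.

**Lemma A.4 (Reduction to low noise).** *There is a coupling under which both $\mathbb E|\hat x-\bar x|$ and $\mathbb P(|\hat x-\bar x|>C/T)$ are at most $T_g^{-1+o(1)}$.*

*Proof.* We use the transport argument of Huang et al. (2024). Integrating (A.6) by parts bounds the total variation distance between $p_{\sigma_0}$ and the sampler's law at $\sigma_0$ by

$$\int_{\rm high}\|\operatorname{div}(p(F-\hat F))\|_{L^1}\,d\ell .$$

By Lemma A.1 and (A.2), it suffices to bound $\|\operatorname{div}(pr_S)\|_{L^1}$ for $S\ge T_g$. The region $\rho>\sigma\Lambda$ contributes negligibly, and its complement has volume at most $C\Lambda^d$. Lemma A.2 gives

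$$\|pr_S\|_{H^1}\le C\sigma_0^{-m-1}\sum_{|\nu|\le m+1}\|(\sigma\partial)^\nu(pr_S)\|_{H^{-m}}\le T^{o(1)}/S .$$

The total variation distance is therefore at most $T_g^{-1+o(1)}$.

Couple the states at $\sigma_0$ maximally. When they agree, $|\hat x-\bar x|\le C/T$. Otherwise, each output is within $T^{o(1)}$ of its starting point, by (A.2), and the starting points have Gaussian tails. This gives the bound in expectation. ∎

### A.5 Normal motion and proof of Theorem 2

Define the contraction rate

$$\chi(\sigma)=\mathbf 1\{\sigma^2>1/T\}+\alpha\,\mathbf 1\{1/T'<\sigma^2\le1/T_g\}\ge0 .$$

By (4) and Lemma A.3, at low noise $\|\hat F\|_{C^j}\le C$. Moreover, for $y\in M$,

$$|\hat F(y)|\le\beta(\sigma)\prec\sigma^2,\qquad|\nabla\hat F(y)+\chi N_y|\le\eta(\sigma),\qquad\int_{\rm low}\eta\,d\ell\le C.\tag{A.7}$$

Along a trajectory near $M$, write $y=\pi(x)$ and $z=x-y$. Since $I-\nabla\pi(x)=N_y+O(|z|)$,

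$$\dot z=N_y\nabla\hat F(y)\,z+O(|z|^2+\beta).\tag{A.8}$$

**Lemma A.5 (Stability).** *Start at a low level $\sigma$ from a point $x$ with $\rho(x)\le3\sigma\Lambda$. Down to $\sigma_1$, the trajectory satisfies $\rho\le C\sigma\Lambda$ and stays within $C\sigma\Lambda^2$ of $x$. The derivatives of $\Phi_\sigma$ at $x$ of orders $1,\dots,j$ are at most $C\Lambda^C$.*

*Proof.* By (A.7) and (A.8), $\frac d{d\ell}|z|\le C(\eta+|z|)|z|+C\beta$. While $|z|\le1/\Lambda$, Grönwall's inequality gives $|z|\le C\sigma\Lambda$. This is $o(1/\Lambda)$, so the bound holds throughout. The speed is then at most $C\sigma\Lambda$, which bounds the displacement.

Along the trajectory, the symmetric part of $\nabla\hat F$ is at most $(\eta+C|z|)I$. Its propagators are therefore bounded by $C$. Each higher derivative of the flow solves the same linear equation, with a forcing term polynomial in the lower derivatives and with bounded coefficients. Induction over an interval of length at most $\Lambda$ finishes the proof. ∎

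*Proof of Theorem 2.* Start from $Y+\sigma_0\xi$ and restrict to $|\xi|\le\Lambda$, whose complement has negligible probability. Put $\epsilon_T=\sigma_0\Lambda^2$. By Lemma A.5, $|y-Y|+|z|\le C\epsilon_T$ throughout.

Let $w=N_Yz$, so $|w-z|\le C\epsilon_T|z|$. Let $B_\sigma(Y)$ be the restriction of $N_Y\nabla\hat F(Y)$ to the normal space. Equation (A.8) becomes

$$\dot w=B_\sigma(Y)w+O(\epsilon_T|w|+\beta),\qquad w(\sigma_0)=\sigma_0\big(N_Y\xi+O(\epsilon_T)\big).$$

Define $\omega(\sigma)=\sigma_0\exp\big(-\int_\sigma^{\sigma_0}\chi(s)\,ds/s\big)$. For large $T$, all jumps of $\chi$ lie in the low range, so

$$\omega(\sigma_1)=T^{-1/2}(T_g/T')^{\alpha/2}=T_{\rm eff}^{-1/2}.$$

Let $Q_T(Y)$ be the propagator of $B_\sigma(Y)+\chi I$ over the low range. By (A.7), this propagator, its inverse, and the propagators over subintervals are bounded by $C$. Variation of constants for $w/\omega$ gives

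$$\big|\sqrt{T_{\rm eff}}\,w(\sigma_1)-Q_T(Y)N_Y\xi\big|\le C\epsilon_T\Lambda^2+C\int_{\rm low}\frac\beta\omega\,d\ell .$$

Fix $\delta\in(0,1/2)$, so that $\beta\le C_\delta\sigma^{2-\delta}$. For $\sigma\ge T_g^{-1/2}$ we have $\omega=\sigma$. For $\sigma\le T^{-1/2}$ we have $\omega\ge T_{\rm eff}^{-1/2}$. Between these levels, $\sigma^{2-\delta}/\omega$ is a multiple of a power of $\sigma$, so it is largest at an endpoint. The last integral is therefore at most $C_\delta\Lambda(\sigma_0^{1/2}+T^{-1+\delta}\sqrt{T_{\rm eff}})$. Uniformly on $|\xi|\le\Lambda$, and with no restriction on $T_{\rm eff}$, we obtain

$$\bar x-\pi(\bar x)=T_{\rm eff}^{-1/2}\big(Q_T(Y)N_Y\xi+o(1)\big)+O(T^{-1+o(1)}).\tag{A.9}$$

When $T_{\rm eff}\le T^{2-\varepsilon}$, this and Lemma A.4 give both limits in probability.

For the determinant, Liouville's formula and (4) give

$$\log\det Q_T(y)=I_T+\alpha(I_{T'}-I_{T_g}),$$

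where

$$I_S=\int_{\sigma_1}^{\sigma_0}\Big[\operatorname{tr}\big(N_y\nabla f_S(y)\big)+n\mathbf 1_{S\sigma^2>1}\Big]\frac{d\sigma}\sigma .$$

Substitute $u=S\sigma^2$. For each of the three values of $S$, the range of $u$ exhausts $(0,\infty)$. On any fixed interval $[1/U,U]$, Lemma A.3(c) gives uniform convergence of the integrand. By Lemma A.3(b), the rest contributes $O(U^{-a}+\sigma_0^a)$. All three integrals therefore have the same finite limit,

$$\log\kappa(y):=\frac12\int_0^\infty\Big[\operatorname{tr}\big(N_y\nabla f_u^\circ(y)\big)+n\mathbf 1_{u>1}\Big]\frac{du}u .$$

The two terms multiplied by $\alpha$ cancel in the limit. ∎

### A.6 Tangential motion and proof of Theorem 1

At low noise, the bound on the size of $r_S$ is $S^{-1/2}$. We show that its moments over normal fibers are nearly as small as $S^{-1}$. Up to a Taylor remainder, only these moments affect the projected law.

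**Lemma A.6 (The law along the manifold).** $W_1\big(\operatorname{Law}\pi(\bar x),\mu\big)\le T_g^{-\gamma+o(1)}$.

*Proof. Step 1: reduction.* Let $\varphi$ be smooth and $1$-Lipschitz. Let $\tilde\pi\in C_c^\infty$ agree with $\pi$ near $M$, and put $\psi_\sigma=\varphi\circ\tilde\pi\circ\Phi_\sigma$. At $\sigma_0$, the integral $\int\psi_\sigma p$ equals $\mathbb E\varphi(\pi(\bar x))$ up to a negligible error. At $\sigma_1$, it equals $\int\varphi\,d\mu+O(1/T)$.

Since $|\nabla\hat F|\le C$ everywhere, $\|\nabla\psi_\sigma\|_\infty\le T^C$. Negligible errors in the field therefore remain negligible in (A.6). By Kantorovich duality, it suffices to prove, uniformly in $\varphi$, that

$$\int\nabla\psi_\sigma\cdot r_S\,p\prec S^{-\gamma},\qquad S\in\{T_g,T,T'\}.\tag{A.10}$$

*Step 2: fiber moments.* Let $D_r\subset\mathbb R^k$ denote the ball of radius $r$. Choose finitely many charts $\iota:D_4\to M$ and a partition of unity whose members $\vartheta$ are supported in $D_1$ in these coordinates. We treat one chart. With an orthonormal normal frame $e_i$, use the coordinates

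$$\Xi(y,z)=\iota(y)+\sum_{i=1}^nz_ie_i(y).$$

Let $\vartheta_0$ be a smooth cutoff equal to one on $|z|\le1$ and supported in $|z|\le2$. Define

$$Z(y,z)=\vartheta(y)\,\vartheta_0\big(z/(\sigma\Lambda)\big)\,|\det\nabla\Xi|\;(pr_S)(\Xi(y,z)).$$

By Lemma A.2, inserting $\vartheta_0$ changes (A.10) negligibly. The fields $\partial_{y_i}$ are tangent to $M$, so that lemma applies to compactly supported extensions of them. We claim that, for all multi-indices $\nu,\nu'$,

$$\sup_y\Big|\int z^{\nu'}\partial_y^\nu Z\,dz\Big|\prec S^{-1},\qquad\int\sup_y|\partial_y^\nu Z|\,dz\prec\min\big(S^{-1/2},\sigma^{-m}S^{-1}\big).\tag{A.11}$$

For the first bound, replace $\vartheta_0(z/(\sigma\Lambda))$ by a fixed cutoff, at negligible cost. Pair any $y$-derivative of the moment with $\phi\in H^m(\mathbb R^k)$. The result is a sum of pairings of terms $X^I(pr_S)$ with functions of $H^m$ norm at most $C\|\phi\|_{H^m}$. Every derivative of the moment is thus $\prec S^{-1}$ in $H^{-m}(\mathbb R^k)$. Sobolev embedding gives the uniform bound.

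For the second bound, use $\sup|g|\le\int|\partial_{y_1}\cdots\partial_{y_k}g|\,dy$ for compactly supported $g$. This reduces the claim to $L^1$ norms of terms $X^I(pr_S)$ on a fixed compact set. Lemma A.2 shows that these are $\prec S^{-1/2}$. It also gives

$$\|X^I(pr_S)\|_{L^2}\le C\sigma^{-m}\sum_{|\nu|\le m}\|(\sigma\partial)^\nu X^I(pr_S)\|_{H^{-m}}\prec\sigma^{-m}S^{-1}.$$

This proves (A.11).

*Step 3: the fibers of the sampler.* Put $G=\iota^{-1}\circ\pi\circ\Phi_\sigma\circ\Xi$ on $D_3\times\{|z|\le3\sigma\Lambda\}$. Lemma A.5 gives $G(y,z)-y\prec\sigma$ and $\|G\|_{C^j}\prec1$. Interpolating between $C^0$ and $C^2$ in $y$ gives $\nabla_yG-I\prec\sqrt\sigma$ on $D_2$.

Hence $G(\cdot,z)$ maps $D_2$ diffeomorphically onto a set containing $D_{3/2}$, and it maps $D_1$ into $D_{3/2}$. Its inverse $\Theta(y',z)$ has $C^j$ norm $\prec1$. Substitute $y=\Theta(y',z)$. The chart's contribution to (A.10) becomes

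$$\int_{D_{3/2}}\nabla(\varphi\circ\iota)(y')\cdot\Big[\int V(y',z)\,Z\big(\Theta(y',z),z\big)\,dz\Big]dy',$$

where $V=|\det\nabla_{y'}\Theta|\,\big(\nabla G\,(\nabla\Xi)^{-1}\big)(\Theta,z)$. With $J=j-1$, we have $\|V\|_{C^J}\prec1$.

Fix $y'$ and suppress it. Expanding only the first argument of $Z$ gives

$$Z(\Theta(z),z)=\sum_{|\nu|<J}\frac{(\Theta(z)-\Theta(0))^\nu}{\nu!}\,\partial_y^\nu Z(\Theta(0),z)+\text{remainder},$$

with remainder $\prec|z|^J\sup_y|\nabla_y^JZ(y,z)|$. Next expand each factor $V(z)(\Theta(z)-\Theta(0))^\nu$ at $z=0$. It is a polynomial of degree below $J$ with coefficients $\prec1$, plus a remainder $\prec|z|^J$.

Apply the first bound in (A.11) to the polynomial terms and the second to the remainders. Since $|z|\prec\sigma$ on the support of $Z$, the bracketed integral is

$$\prec S^{-1}+\sigma^J\min\big(S^{-1/2},\sigma^{-m}S^{-1}\big)\le S^{-1}+S^{-\frac12-\frac J{2m}}\le2S^{-\gamma}.$$

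Here we used $\min(s,t)\le s^{1-J/m}t^{J/m}$ and $J\ge m-d/2-2$. As $|\nabla(\varphi\circ\iota)|\le C$, this proves (A.10). ∎

*Proof of Theorem 1.* Lemmas A.4 and A.6 give

$$W_1(q,\mu)=\mathbb E\rho(\bar x)+O(T_g^{-\gamma+o(1)}).$$

Indeed, the $W_1$ distance from the law of $\bar x$ to $\mu$ lies between $\mathbb E\rho(\bar x)$ and $\mathbb E\rho(\bar x)+W_1(\operatorname{Law}\pi(\bar x),\mu)$. The event $|\xi|>\Lambda$ contributes negligibly to $\mathbb E\rho(\bar x)$, so (A.9) yields

$$W_1(q,\mu)=T_{\rm eff}^{-1/2}\big(\mathbb E|Q_T(Y)N_Y\xi|+o(1)\big)+O(T_g^{-\gamma+o(1)}).$$

This proves part 1. Part 2 follows from $W_1(q,\mu)\ge\mathbb E\rho(\hat x)$, Theorem 2, and $\|Q_T^{-1}\|\le C$.

Under the hypothesis of part 3, the last error term is $o(T_{\rm eff}^{-1/2})$ and $Q_T$ is the scalar $\det Q_T$. Bounded convergence gives $c_\star=\mathbb E|\xi_1|\int\kappa\,d\mu$. ∎

### A.7 Proofs of Propositions 4 and 5

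*Proof of Proposition 4.* For $\sigma\ge\sigma_1$, Lemma A.1 and (A.2) give $\|F-f_T\|_p\le T^{-1/2+o(1)}$. For smaller $\sigma$, gradient flow decreases the risk, so $\|F-f_T\|_p\le\|F\|_p\le\sigma\sqrt d$.

For SWIFT, take the low noise level $\sigma^2=c_1/T_g$, with $c_1>0$ fixed. Lemma A.1 gives $\|F\|_p=(\sqrt n+o(1))\sigma$. By (A.1),

$$\|f_{T_g}\|_p^2=\langle\mathcal Lf_{T_g},f_{T_g}\rangle\le Cc_1\sigma^2.$$

For small $c_1$, it follows that $\|F-f_{T_g}\|_p\ge\sigma/2$. Now write

$$\hat F-F=(f_T-F)+\alpha(f_{T'}-F)+\alpha(F-f_{T_g}).$$

By (A.2), the first two terms have norm $O(T^{-1/2})=o(\sigma)$. ∎

*Proof of Proposition 5.* By (A.1), the drift of (5) is $C_1T$-Lipschitz. Consider the final time interval, of length $c_1/T$, and let $B$ be the Brownian increments on it. Let $x^\circ$ be the endpoint obtained by switching off the noise on this interval. It is independent of $B$, and Grönwall's inequality gives

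$$\big|x_{\rm end}-x^\circ-\sqrt h\,B_{c_1/T}\big|\le(e^{C_1c_1}-1)\sqrt h\,\sup_t|B_t| .$$

Put $s=\sqrt{hc_1/T}$. For $\delta\le1$, the set $\{\rho\le\delta s\}$ has volume at most $C\delta^ns^d$ in each cube of side $s$. Summing the Gaussian density over cubes gives $\mathbb P(\rho(w+s\xi)\le\delta s)\le C\delta^n$ for every $w\in\mathbb R^d$. Thus $\mathbb E\rho(w+s\xi)\ge c_2s$, with $c_2$ depending only on $M$. Consequently,

$$\mathbb E\rho(x_{\rm end})\ge\big(c_2-C(e^{C_1c_1}-1)\big)s .$$

Choose $c_1$ small. The left side is a lower bound on the $W_1$ distance to $\mu$. ∎

### A.8 Scope of the analysis

The results concern population gradient flow with separate parameters and equal training time at each noise level. The guide uses the same kernel as the main model. The untrained denoiser is the identity, as in noise prediction, whereas the theorem of He et al. starts it at zero. Our exponents depend on this parameterization. Constants and the required kernel order depend on the ambient dimension.

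All comparisons of training methods hold the sampler fixed: it starts from $p_{\sigma_{\max}}$ and is integrated exactly to zero. The baseline lower bound does not cover samplers retuned with $T$, such as one that stops early and takes a final denoising step (see Beyler and Bach, 2025). We do not determine whether the term $T_g^{-\gamma}$ is sharp, so guides earlier than $T^{\theta_\star}$ may do better still.
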